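# Sensing range and the size of emergent circular formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the steering law of Yao, Yao and Hu, unicycles can form a circle whose radius is not prescribed. We ask whether the sensing range $d$ limits this radius when each agent averages the law over the agents it senses. For $n\ge4$ equally spaced agents turning in the direction favored by the gain, we show that linear stability is decided by one explicit inequality, which involves neither the speed nor the size of the gain. As $n$ grows, the critical radius tends to $R_*\approx0.525\,d$, at which each agent senses about $80\%$ of the group. Above $R_*$, every formation whose distribution along the circle is sufficiently close to uniform is unstable, however irregular its individual gaps are. Every positive Lipschitz density likewise has a finite radius bound. Nevertheless, no bound holds for all spacings. For every nonzero gain, we construct stable formations that go all the way around arbitrarily large circles, using clumps of geometrically increasing size. The same tools show that, on a complete graph with $n\ge4$, stable and unstable spacings coexist at every nonzero gain.

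## 1 Introduction

Circular motion is one of the basic collective behaviors of vehicles that move at constant speed and can only steer. A first question about any law that produces it is what determines the size of the circle.

In early studies of cyclic pursuit, the agents end up equally spaced, and the size is governed by the control gains (Marshall et al., 2004; Zheng et al., 2009). Sepulchre et al. (2008) allow general communication graphs and free spacing, with a radius written into the controller. In swarm models with attraction and repulsion, the radius of a rotating ring comes from a balance of forces. The stability of such rings has been studied mode by mode for equal spacing (Albi et al., 2014), and for unequal spacing under linear all-to-all attraction (Kolon et al., 2021).

The law of Yao et al. (2025) contains no length, and every circle with every spacing is an equilibrium. In cyclic pursuit, at one particular gain, its stability is now known to depend only on the order of the agents along the circle (Yao et al., 2027). Much less is known when each agent averages the law over all agents within a range $d$. Yao et al. (2025) show that one direction of rotation is unstable, and that the other is stable at every spacing for three agents on a complete graph. They single out complete graphs because their simulations end in clusters that are complete or nearly so. This observation is left unexplained, although a large ring in which each agent senses only a few others is also an equilibrium.

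We therefore ask: *does the sensing range limit the radius of a stable circle?* The answer depends on how the agents are spread, and it has three parts.

First, we determine the linear stability of equally spaced formations for every $n\ge4$, every range and every nonzero gain. The elliptical mode alone decides it. For $n\ge5$, an equally spaced formation of radius larger than $d/\sqrt3$ is unstable. For large $n$ the threshold is $R_*\approx0.525\,d$, so the diameter can exceed the sensing range by only about five percent.

Second, we show that this instability does not rely on symmetry. At a fixed gain and a fixed radius above $R_*$, it holds for all formations whose empirical distribution is close enough to uniform. The same is true near any positive Lipschitz density, above a radius that depends on the density and the gain.

Third, we show that strong clumping removes the limit. For every nonzero gain there are stable closed rings of arbitrarily large radius, with a number of agents that grows with the radius. The splitting lemma behind this construction also shows that the three-agent theorem of Yao et al. (2025) fails on every larger complete graph.

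All stability results here are local. Section 2 sets up the problem, and section 3 factorizes the linearization. Sections 4, 5 and 6 contain the three parts above, and section 7 concludes. The longer proofs are collected in the appendix.

## 2 Problem formulation and preliminaries

### 2.1 Model with distance-dependent neighborhoods

Identify the plane with $\mathbb C$, with imaginary unit $\mathrm i$. Agent $i\in\{1,\dots,n\}$ has position $z_i$ and heading $\theta_i$, and moves by
$$\dot z_i=ve^{\mathrm i\theta_i},\qquad \dot\theta_i=\omega_i,$$
where $v>0$ is fixed. The distance $\rho_{ij}$ and bearing $\alpha_{ij}$ are defined by $z_j-z_i=\rho_{ij}e^{\mathrm i(\theta_i+\alpha_{ij})}$. Let $\mathcal N_i=\{j\ne i:\rho_{ij}\le d\}$ and $N_i=|\mathcal N_i|$. The law of Yao et al. (2025), with gain $k\ne0$, is
$$\omega_i=\frac1{N_i}\sum_{j\in\mathcal N_i}\Big(\frac{2v}{\rho_{ij}}\sin\alpha_{ij}+\frac{k}{\rho_{ij}}(\cos\alpha_{ij}+\cos\alpha_{ji})\Big).\tag{1}$$
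By *relative coordinates* we mean the state modulo rigid motions of the plane. This space has dimension $3n-3$.

### 2.2 Circular formations

In a *circular formation*, or simply a *formation*, the agents occupy distinct points of a circle of radius $R$ and travel along it in the same direction. Formations make up an $n$-dimensional manifold of equilibria in relative coordinates.

We assume throughout that the sensing graph is connected and that no two agents are exactly at distance $d$. The graph is then constant near the formation, and (1) is smooth there. A formation is *closed* if every arc between consecutive agents is shorter than a half circle and has a chord shorter than $d$.

A reflection reverses both the direction of rotation and the sign of $k$. We may thus assume counterclockwise rotation, and we set $\kappa=-k/v$. Let $\phi_i$ be the angular position of agent $i$, and write
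$$c_{ij}=\cot\frac{\phi_j-\phi_i}{2}=-c_{ji}.$$
We call half of the angle between two agents their *half-distance*. If $R\le d/2$, the graph is complete. If $R>d/2$, two agents are neighbors exactly when their half-distance is below
$$A=\arcsin\frac{d}{2R}\in(0,\pi/2).\tag{2}$$

## 3 Linearization and stability analysis

In this section we reduce the linearization to a quadratic matrix polynomial, for an arbitrary graph and spacing.

Let $w_{ij}=1$ for neighbors and $w_{ij}=0$ otherwise. For $x\in\mathbb C^n$ put
$$(E_\lambda x)_{ij}=\lambda(x_i+x_j)+c_{ij}(x_i-x_j),$$
which is symmetric in $i$ and $j$. Define the $n\times n$ matrix $M(\lambda)$ by
$$y^\top M(\lambda)x=\sum_{i<j}w_{ij}\Big[(1+\lambda^2)(x_i-x_j)(y_i-y_j)+(E_\lambda x)_{ij}(E_{\lambda+\kappa}y)_{ij}\Big].\tag{3}$$
Its entries are
$$M_{ii}=\sum_{j\neq i}w_{ij}F(c_{ij}),\qquad M_{ij}=-w_{ij}(1+c_{ij}^2+\kappa c_{ij}-\kappa\lambda),\tag{4}$$
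where $F(c)=2\lambda^2+(2c+\kappa)\lambda+1+c^2+\kappa c$.

**Lemma 1.** *There is a monic polynomial $P$ of degree $2n-4$ such that*
$$\det M(\lambda)=\Big(\prod_i2N_i\Big)\,\lambda(\lambda+\kappa)(\lambda^2+1)P(\lambda).\tag{5}$$
*With time measured in units of $R/v$, the linearization in relative coordinates has characteristic polynomial $\lambda^n(\lambda+\kappa)P(\lambda)$.*

The proof is given in Appendix A.1.

**Definition 2.** A formation is *strictly stable* if all roots of $(\lambda+\kappa)P(\lambda)$ have negative real part. It is *unstable* if some root has positive real part.

**Proposition 3.** *In relative coordinates, a strictly stable formation is Lyapunov stable, and every solution starting near it converges exponentially to a nearby formation. An unstable formation is not Lyapunov stable.*

**Proof.** In the strictly stable case the center subspace has dimension $n$, so the manifold of formations is a center manifold. It consists of equilibria, and the first claim follows from the reduction principle (Carr, 1981). The second claim is Lyapunov's indirect method. $\square$

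The root $-\kappa$ recovers the result of Yao et al. (2025) that formations with $\kappa<0$ are unstable. **From now on, $\kappa>0$.**

## 4 Equally spaced formations

Let $\phi_i=2\pi i/n$ and $a_j=\pi j/n$. Write $\langle g(a)\rangle$ for the average of $g(a_j)$ over those $j\in\{1,\dots,n-1\}$ for which $i+j$ (mod $n$) is a neighbor of $i$. Define
$$X=\langle\cos2a\rangle,\qquad Y=\langle\cos^22a\rangle,\qquad\Gamma=2Y^2(1+X)-(X+Y)^2.\tag{6}$$
These numbers depend only on $n$ and the common number $N$ of neighbors.

**Theorem 4.** *Let $n\ge4$ and $\kappa>0$. An equally spaced formation is strictly stable if and only if $\Gamma>0$, and unstable if and only if $\Gamma<0$. It is unstable whenever each agent fails to sense more than $n/4$ of the other agents.*

The proof is given in Appendix A.2. The inequality $\Gamma>0$ is the stability condition of the second Fourier mode, which deforms the circle into an ellipse.

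For fixed $R>d/2$ and $n\to\infty$,
$$X\to\frac{\sin2A}{2A},\qquad Y\to\frac12+\frac{\sin4A}{8A}.\tag{7}$$
Let $\Gamma_\infty(A)$ be the corresponding limit of $\Gamma$.

**Corollary 5.** *Consider equally spaced formations, with any $\kappa>0$.*

*(i) If $n\ge5$ and $R>d/\sqrt3$, the formation is unstable. The constant cannot be lowered, as the case $n=6$ shows.*

*(ii) The function $\Gamma_\infty$ has exactly one zero $A_*\approx1.26$ in $(0,\pi/2)$. It is negative below $A_*$ and positive above. Put*
$$R_*=\frac{d}{2\sin A_*}\approx0.525\,d.$$
*For fixed $R$ and all sufficiently large $n$, the formation is strictly stable if $R<R_*$ and unstable if $R>R_*$.*

The proof is given in Appendix A.3.

**Remark 6.** At the threshold, each agent senses the fraction $2A_*/\pi\approx0.80$ of the group. Small groups behave similarly. Ten equally spaced agents, for instance, are strictly stable exactly when each has eight or nine neighbors. These are the degrees in the one incomplete cluster displayed by Yao et al. (2025). That cluster is not equally spaced, so the comparison is only a consistency check.

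## 5 Extension to irregular spacing

The law (1) does not equalize the gaps, so the threshold is useful only if it survives irregular spacing. Continuity of eigenvalues is not enough for this, because $c_{ij}$ is unbounded when two agents are close.

Let $p$ be a probability density on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The *discrepancy* of a formation from $p$ is
$$\sup_{I}\Big|\frac{\#\{i:\phi_i\in I\}}{n}-\int_Ip\,\mathrm d\phi\Big|,$$
where $I$ runs over arcs. A small discrepancy forces $n$ to be large, but puts no lower bound on any gap.

**Theorem 7.** *Fix $d$ and $\kappa>0$.*

*(i) For every $R>R_*$ there is $\eta>0$ such that every formation of radius $R$ with discrepancy less than $\eta$ from the uniform density is unstable.*

*(ii) Let $p$ be a positive Lipschitz density. There is a finite $R_p$, depending on $p$, $\kappa$ and $d$, with the following property. For every $R>R_p$ there is $\eta>0$ such that every formation of radius $R$ with discrepancy less than $\eta$ from $p$ is unstable.*

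The proof is given in Appendix A.4.

By Corollary 5, the constant $R_*$ in (i) is optimal. By the Glivenko–Cantelli theorem, (i) covers random spacing. If $n$ agents are placed independently and uniformly on a circle of radius $R>R_*$, the formation is unstable with probability tending to one.

## 6 Clumped formations

In this section we show that some assumption on the distribution is necessary in Theorem 7.

### 6.1 A splitting lemma

A *weighted formation* consists of nodes at distinct angles and symmetric weights $w_{ij}\ge0$, with all degrees $N_i=\sum_{j\ne i}w_{ij}$ positive. Formulas (3)–(5) remain valid, as Appendix A.1 shows, and we apply Definition 2 to them.

To *merge* nodes $i$ and $j$ is to replace them by one node, joined to each other node $l$ with weight $w_{il}+w_{jl}$. The new node has degree $N_i+N_j-2w_{ij}$.

**Lemma 8.** *Fix $\kappa>0$ and weights with $w_{ij}>0$ and $N_i+N_j>2w_{ij}$. Let the angles converge to those of a weighted formation $\mathcal F'$ in which $i$ and $j$ are merged. Suppose that $i$ stays behind $j$, so that $c_{ij}\to+\infty$.*

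*(i) If $\mathcal F'$ is strictly stable and $N_j>N_i$, the formation is eventually strictly stable.*

*(ii) If $\mathcal F'$ is unstable, or if $N_j<N_i$, the formation is eventually unstable.*

The proof is given in Appendix A.5. In words, the fast oscillation of a close pair is damped when the front node has the larger degree, and amplified when the rear node does.

### 6.2 Stable circles of arbitrarily large radius

Two neighboring agents can travel stably along a circle of any size, since $P=1$ when $n=2$. The question of size is therefore meaningful for closed formations.

**Theorem 9.** *Let $\kappa>0$, and let $R>d/2$ be such that $\pi/A$ is not an integer. For some $n$ there is a closed, strictly stable formation of radius $R$.*

The proof is given in Appendix A.6.

The construction uses clumps of sizes $W,W^2,\dots,W^L$ along the direction of motion, together with two single agents. Because (1) is an average, each clump responds almost only to the larger clump ahead of it. Mutual sensing then acts like one-way pursuit, and Lemma 8 stabilizes the inside of each clump.

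### 6.3 Complete graphs

**Theorem 10.** *Let $n\ge4$, $\kappa>0$ and $R<d/2$, so that the graph is complete. The equally spaced formation is strictly stable, and some other formation with the same cyclic order is unstable.*

**Proof.** For equal spacing, $X=-1/(n-1)$ and $Y=(n-2)/(2n-2)$. Hence
$$4(n-1)^3\,\Gamma=2(n-2)^3-(n-4)^2(n-1)=n^2(n-3)>0,$$
and Theorem 4 applies.

Next, merge agents 1 and 2 into a node of degree $2(n-2)$. Place it just behind agent 3, whose degree is $n-1<2(n-2)$. This weighted formation is unstable by Lemma 8(ii). By the same statement, it stays unstable when agents 1 and 2 are slightly separated. Relabeling gives any desired cyclic order. $\square$

Thus three is the largest group size for which all spacings on a complete graph are stable. In contrast to the dichotomy for cyclic pursuit (Yao et al., 2027), stability changes within a connected component of the set of formations.

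## 7 Concluding remarks

The sensing range limits the size of an evenly spread circle, and no choice of gain changes the limit. For large groups the critical radius is about $0.525\,d$, so a stable, evenly spread ring has a nearly complete sensing graph. Each positive Lipschitz density also has a finite bound. Clumped groups, however, can hold arbitrarily large circles.

Two questions remain open. The construction in Theorem 9 uses a number of agents at least exponential in $R/d$, and we do not know how many are necessary. We also have no estimates of regions of attraction. Our results rule out large, evenly spread clusters as stable outcomes, but they do not show that random initial conditions avoid the clumped ones.

## Appendix: Deferred proofs

### A.1 Proof of Lemma 1

We first prove (5), for arbitrary weights. By (4), the coefficient of $\lambda^2$ in $M$ is $\operatorname{diag}(2N_i)$. By (3), the constant vector is a right null vector of $M(0)$ and a left null vector of $M(-\kappa)$. The vector $x_j=e^{\pm\mathrm i\phi_j}$ satisfies $E_{\pm\mathrm i}x=0$, so it is a null vector of $M(\pm\mathrm i)$. The four roots are distinct, and (5) follows.

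Now rescale so that $R=v=1$, and introduce rotating coordinates $(\varphi_i,x_i,\chi_i)$ by
$$\theta_i=t+\varphi_i+\frac\pi2,\qquad z_i=e^{\mathrm i(t+\varphi_i)}(1+\zeta_i),\qquad\zeta_i=x_i+\mathrm i\chi_i.$$
The equations of motion become
$$\dot\varphi_i=\omega_i-1,\qquad\dot x_i=\omega_i\chi_i,\qquad\dot\chi_i=1-\omega_i(1+x_i).$$
Fix neighbors $i,j$, and put $a=(\varphi_j-\varphi_i)/2$ and $c=\cot a$. Then
$$z_j-z_i=2\mathrm i\sin a\;e^{\mathrm i(t+\varphi_i+a)}(1+h),\qquad2h=\zeta_i+\zeta_j+\mathrm ic(\zeta_i-\zeta_j).$$
The corresponding summand of (1) is
$$-2\operatorname{Im}\frac{e^{\mathrm i\theta_i}}{z_j-z_i}-\kappa\operatorname{Re}\frac{e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}}{z_j-z_i}=\operatorname{Re}\frac1{1+h}-(c+\kappa)\operatorname{Im}\frac1{1+h}.$$
It equals $1$ when $\zeta=0$, whatever the angles $\varphi$ are. Its linear part is $-\operatorname{Re}h+(c_{ij}+\kappa)\operatorname{Im}h$.

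The linearized equations are therefore $\chi_i=\dot x_i$ and $\ddot x_i+x_i+\delta\omega_i=0$, where $\delta\omega_i$ is the average of these linear parts. Substitute a time dependence $e^{\lambda t}$ and multiply by $2N_i$. This gives
$$\sum_{j\in\mathcal N_i}\big[(1+\lambda^2)(x_i-x_j)+(\lambda+\kappa+c_{ij})(E_\lambda x)_{ij}\big]=0,$$
which is $M(\lambda)x=0$. The variables $\varphi_i$ add $n$ zero eigenvalues. So the full Jacobian has characteristic polynomial $\lambda^{n+1}(\lambda^2+1)(\lambda+\kappa)P(\lambda)$.

Passing to relative coordinates takes the quotient by the infinitesimal rigid motions. In the rotating frame, the rotation has eigenvalue $0$ and the translations have eigenvalues $\pm\mathrm i$. Removing these three eigenvalues proves the lemma. $\square$

### A.2 Proof of Theorem 4

*Step 1: Fourier modes.* The matrix $M$ is circulant, so we diagonalize it as in Marshall et al. (2004). The neighbor set is symmetric under $a\mapsto\pi-a$. By (4), the vector $(e^{\mathrm im\phi_j})_j$ is an eigenvector of $M/(2N)$ with eigenvalue
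$$\lambda^2+\kappa B_m\lambda+C_m-\mathrm i\kappa D_m,\tag{A.1}$$
where
$$B_m=\langle\cos^2ma\rangle,\qquad C_m=\Big\langle\frac{\sin^2ma}{\sin^2a}\Big\rangle,\qquad D_m=\langle\cot a\sin ma\cos ma\rangle.$$
Modes $m$ and $-m$ have conjugate roots. Mode $0$ gives $\lambda(\lambda+\kappa)$. Mode $1$ gives $(\lambda-\mathrm i)(\lambda+\mathrm i+\kappa B_1)$, with $B_1>0$. It remains to study $2\le m\le n/2$.

Suppose $B_m>0$, and write the roots of (A.1) as $-s\pm(u_1+\mathrm iu_2)$ with $s=\kappa B_m/2$. Then $u_1^2-u_2^2=s^2-C_m$ and $u_1u_2/s=D_m/B_m$, so
$$(u_1^2-s^2)(1+u_2^2/s^2)=D_m^2/B_m^2-C_m.$$
Hence the largest real part of a root has the sign of $D_m^2-B_m^2C_m$. This also holds if $B_m=0$, since then $D_m=0$ and the roots are imaginary.

For $m=2$ we have $B_2=Y$, $C_2=2(1+X)$ and $D_2=X+Y$. Thus $B_2^2C_2-D_2^2=\Gamma$. Let $r=n-1-N$ be the number of agents that a given agent does not sense. The theorem follows from two claims:

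(a) if $r>n/4$, then $\Gamma<0$;

(b) if $r\le n/4$, then $B_m^2C_m>D_m^2$ for $3\le m\le n/2$.

Put $\vartheta=\pi r/n$. The unsensed agents correspond to $a=\pi/2+b$, where $b$ takes $r$ values that are symmetric about $0$ and spaced $\pi/n$ apart.

*Step 2: proof of (a).* Here $N=2q$, with $q$ neighbors on each side. Each of the following conditions implies $\Gamma<0$:
$$0<Y\le X<1,\qquad\text{or}\qquad0<Y\le\tfrac12\ \text{ and }\ X\ge\tfrac58Y.\tag{A.2}$$
In the first case, $2Y^2(1+X)<4Y^2\le(X+Y)^2$. In the second, with $\varrho=X/Y$, we have $\Gamma/Y^2\le1-\varrho-\varrho^2<0$.

The inequality $r>n/4$ forces $n\ge5$, so $Y>0$. If $q\le n/4$, then $0\le\cos2a<1$ for all neighbors, and the first condition holds.

Let $q>n/4$, so that $\pi/4<\vartheta<\pi/2$. Subtracting the unsensed terms from the full sums gives
$$NX=\frac{\sin\vartheta}{\sin(\pi/n)}-1,\qquad2NY=N-1-\frac{\sin2\vartheta}{\sin(2\pi/n)}.$$
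Thus $Y\le1/2$. Using $\sin t\le t$ in the denominators, we also get
$$N(16X-10Y)\ge n\,(G(\vartheta)-5)-6,\qquad G(\vartheta)=\frac{16\sin\vartheta+\frac52\sin2\vartheta+5\vartheta}{\pi}.$$
The function $G$ increases on $[0,\pi/2]$, and $G(\pi/4)>5.6$. So the second condition holds for $n\ge10$.

For $n\le9$, the constraints read $n/4<q<(3n-4)/8$ and leave only $(n,q)=(7,2)$. There $G(2\pi/7)>6$, which suffices.

*Step 3: proof of (b).* For $1\le m\le n-1$,
$$\sum_{j=1}^{n-1}\cos^2ma_j=\frac n2-1,\qquad\sum_{j=1}^{n-1}\frac{\sin^2ma_j}{\sin^2a_j}=m(n-m),$$
$$\sum_{j=1}^{n-1}\cot a_j\sin ma_j\cos ma_j=\frac n2-m.$$
Indeed, each summand is a trigonometric polynomial in $2a_j$ of degree less than $n$. Their mean values are $\frac12,m,\frac12$, and their values at zero are $1,m^2,m$.

Since $r\le n/4$, every unsensed agent has $|b|<\pi/8$. Hence $\sec^2b\le1.2$ and $|\tan b|\le1.2|b|$. Also $\sum|b|\le\pi r^2/(4n)\le\pi n/64$. It follows that
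$$NC_m\ge m(n-m)-0.3n,\qquad N|D_m|\le\frac n2-m+\frac{0.6\pi n}{64}\le\frac{17}{32}n-m.\tag{A.3}$$

Let $m\ge4$, so $n\ge8$. Then $NB_m\ge n/2-1-r>0$. The resulting lower bound for $NB_m^2$ decreases with $r$, so
$$NB_m^2\ge\frac{(n/2-1-r)^2}{n-1-r}\ge\frac{(n-4)^2}{12(n-1)}\ge\frac{n-7}{12}.$$
By (A.3), $NC_m\ge3.7(n-7)$ and $N|D_m|\le\frac{17}{32}(n-7)$. The claim follows from $3.7/12>(17/32)^2$.

Let $m=3$, so $n\ge6$. The unsensed terms satisfy
$$\sum\cos^23a=\frac r2-\frac{\sin3\vartheta}{2\sin(3\pi/n)}\le\frac r2.$$
Hence $NB_3\ge(N-1)/2$, and $NB_3^2\ge(N-2)/4\ge\frac3{16}(n-4)$. By (A.3), $NC_3\ge2.7(n-4)$ and $N|D_3|\le\frac{17}{32}(n-4)$. The claim follows from $8.1/16>(17/32)^2$. $\square$

### A.3 Proof of Corollary 5

(i) Suppose $R>d/\sqrt3$ and the formation is not unstable. Then $r\le n/4$ by Theorem 4. Let $q\le n/2$ be the largest index difference between neighbors. From $2q\ge N=n-1-r$ we get $8q\ge3n-4$. If also $3q\le n-1$, then $n\le4$. So $q\ge n/3$, and $d\ge2R\sin(\pi q/n)\ge\sqrt3R$, a contradiction.

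For $n=6$ and $d/2<R<d/\sqrt3$, we have $X=0$ and $Y=1/4$, so $\Gamma>0$.

(ii) Put $\vartheta=\pi-2A$. The limits (7) become
$$X=\frac{\sin\vartheta}{\pi-\vartheta},\qquad Y=\frac12-\frac{\sin2\vartheta}{4(\pi-\vartheta)}.$$
They are the averages of $\cos2a$ and $\cos^22a$ over $[0,A]$. For $\vartheta\ge\pi/2$, the first condition in (A.2) therefore holds. For $\pi/4\le\vartheta<\pi/2$ the second holds, because $(\pi-\vartheta)(16X-10Y)=\pi(G(\vartheta)-5)>0$.

On $[0,\pi/4]$, $X$ increases from $0$, and $Y$ decreases from $1/2$ while staying positive. The sign of $\Gamma_\infty$ is that of
$$H=\sqrt{2(1+X)}-1-X/Y.$$
This expression is strictly decreasing in $X$ and nondecreasing in $Y$. So $H$ is strictly decreasing in $\vartheta$. It is positive at $0$ and negative at $\pi/4$, and hence has exactly one zero. Evaluation places the zero between $0.620$ and $0.622$, which gives the stated values. The last claim follows from Theorem 4 and (7). $\square$

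### A.4 Proof of Theorem 7

We pass to the limit in the form (3), whose singular part is a sum of squares. Step 3 is the standard argument of regular convergence (Karma, 1996; Gong and Sun, 2023). The compactness as $A\to0$ is of the type studied by Bourgain et al. (2001). Both are proved here in the form needed. The letter $K$ denotes constants.

*Step 1: the forms.* Write nearby points of $\mathbb T$ as $\phi$ and $\psi=\phi+2a$. For a function $x$ put
$$\partial x=x(\phi)-x(\psi),\qquad E_\lambda x=\lambda(x(\phi)+x(\psi))+\cot a\;\partial x.$$
For a probability measure $\mu$ and $0<A<\pi/2$, define
$$\mathsf m_\lambda^{\mu,A}(x,y)=\frac1{16A}\iint_{0<|a|\le A}\big[(1+\lambda^2)\,\partial x\,\partial y+E_\lambda x\,E_{\lambda+\kappa}y\big]\,\mathrm d\mu(\phi)\,\mathrm d\mu(\psi).$$
Let $[x]^2$ be the same normalized integral of $|E_0x|^2$, and let $\|x\|$ be the norm of $L^2(\mu)$. For the empirical measure of a formation, this form is a positive multiple of (3). For $\mu=p\,\mathrm d\phi$ its domain is $H^{1/2}(\mathbb T)$. In that case we also define, on $H^1(\mathbb T)$,
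$$\mathsf m_\lambda^{\mu,0}(x,y)=\int p^2(\lambda x-x')\big((\lambda+\kappa)y-y'\big)\,\mathrm d\phi,\qquad[x]^2=\int p^2|x'|^2\,\mathrm d\phi.$$

Fix $\mu=p\,\mathrm d\phi$. We consider two kinds of sequences of forms $\mathsf m^\nu$, each with a limit form $\mathsf m$:

- (I) $A$ is fixed, $\mu_\nu$ are empirical measures converging weakly to $\mu$, and $\mathsf m=\mathsf m^{\mu,A}$.
- (II) $\mu_\nu=\mu$, $A_\nu\to0$, and $\mathsf m=\mathsf m^{\mu,0}$.

By Young's inequality, all these forms satisfy
$$\operatorname{Re}\mathsf m_\lambda(x,\bar x)\ge\tfrac12[x]^2-K\|x\|^2,\tag{A.4}$$
uniformly in $\nu$ and in bounded $\lambda$. Their domains embed compactly in $L^2$, so they define Fredholm operators of index zero, holomorphic in $\lambda$. Call $\lambda$ an *eigenvalue* if $\mathsf m_\lambda(x,\cdot)=0$ for some $x\ne0$. Equivalently, $\mathsf m_\lambda(\cdot,\ell)=0$ for some $\ell\ne0$.

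The eigenvalues of both limit forms are isolated. In case (II), a null vector $x$ gives $J=p^2(\lambda x-x')$ with $J'+(\lambda+\kappa)J=0$. By periodicity, either $\lambda+\kappa\in\mathrm i\mathbb Z$, or $J=0$ and $\lambda\in\mathrm i\mathbb Z$.

In case (I), by the analytic Fredholm theorem it suffices to find one $\lambda$ that is not an eigenvalue. Take $\lambda$ real and large, and put $\lambda'=\lambda+\kappa/2$. For $y=\bar x$, the real part of the integrand is
$$(1+\lambda^2)|\partial x|^2+|E_{\lambda'}x|^2-\tfrac{\kappa^2}4|x(\phi)+x(\psi)|^2.$$
We have $2\lambda'x(\phi)=E_{\lambda'}x+(\lambda'-\cot a)\partial x$. So the first two terms together are at least $\lambda^2|x(\phi)|^2$ on $A/2\le|a|\le A$. Hence $\operatorname{Re}\mathsf m_\lambda(x,\bar x)>0$ for $x\ne0$.

*Step 2: compactness.* Suppose $\lambda_\nu\to\lambda$ and $\|x_\nu\|+[x_\nu]\le K$. We claim that, along a subsequence, there is $x$ in the domain of $\mathsf m$ with
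$$\limsup\|x_\nu\|\le\|x\|,\qquad\mathsf m^\nu_{\lambda_\nu}(x_\nu,y)\to\mathsf m_\lambda(x,y)\quad\text{for all smooth }y.\tag{A.5}$$
The same proof applies with the two arguments of the forms exchanged.

In case (I), pass to a subsequence along which the measures $x_\nu\mu_\nu$ converge weakly. By Cauchy–Schwarz, the limit is $x\mu$ with $x\in L^2(\mu)$.

On the region $\varepsilon<|a|\le A$ the kernel $\cot a$ is bounded, and the boundary is $\mu\otimes\mu$-null. Cauchy–Schwarz controls the contribution near that boundary. So the integrals over this region of $x_\nu(\phi)$, $x_\nu(\psi)$ and $E_0x_\nu$ against continuous functions converge. By duality, and then letting $\varepsilon\to0$, we get $[x]\le K$.

For smooth $y$, the function $E_{\lambda+\kappa}y$ is bounded and continuous. By Cauchy–Schwarz, the region $0<|a|\le\varepsilon$ contributes at most $K\sqrt\varepsilon$ for large $\nu$, and likewise in the limit. This proves the second part of (A.5).

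For the first part, divide $\mathbb T$ into arcs $I$ of equal length $\varepsilon\le2A$. Let $x_{\nu,I}$ be the $\mu_\nu$-mean of $x_\nu$ on $I$. On $I\times I$ we have $|\partial x_\nu|\le\tan(\varepsilon/2)|E_0x_\nu|$ off the diagonal, and $\mu_\nu(I)\ge\varepsilon/K$ for large $\nu$. Therefore
$$\|x_\nu\|^2-\sum_I\mu_\nu(I)|x_{\nu,I}|^2=\sum_I\frac1{2\mu_\nu(I)}\iint_{I\times I}|\partial x_\nu|^2\,\mathrm d\mu_\nu\,\mathrm d\mu_\nu\le K\varepsilon.$$
The means converge to those of $x$. Thus $\limsup\|x_\nu\|^2\le\|x\|^2+K\varepsilon$, and $\varepsilon$ is arbitrarily small.

In case (II), put $a=A_\nu s$ with $s\in[-1,1]$. The normalized measure in the form becomes $\frac18p(\phi)p(\psi)\,\mathrm ds\,\mathrm d\phi$. In terms of Fourier coefficients,
$$\iint|E_0x|^2\,\mathrm ds\,\mathrm d\phi=8\pi\sum_l|\hat x_l|^2\int_{-1}^1\cot^2(A_\nu s)\sin^2(lA_\nu s)\,\mathrm ds\ge\frac1K\sum_l\min\Big(l^2,\frac{|l|}{A_\nu}\Big)|\hat x_l|^2.$$
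The inequality follows by keeping only $|s|\le\min(1,1/(|l|A_\nu))$. Hence a subsequence of $x_\nu$ converges in $L^2$, and its limit $x$ lies in $H^1$ by Fatou's lemma. Testing against smooth functions shows that
$$E_0x_\nu\rightharpoonup-2x'(\phi)\quad\text{weakly in }L^2(\mathbb T\times[-1,1]).\tag{A.6}$$
For smooth $y$, we have $\partial y\to0$ and $E_{\lambda_\nu+\kappa}y\to2((\lambda+\kappa)y-y')$ uniformly. This gives (A.5).

*Step 3: every eigenvalue $\lambda_0$ of $\mathsf m$ is a limit of eigenvalues of $\mathsf m^\nu$.* Take a small closed disc around $\lambda_0$ with no eigenvalue of $\mathsf m$ on its boundary. Suppose that, along a subsequence, $\mathsf m^\nu$ has no eigenvalue in the disc.

Choose $\ell\ne0$ with $\mathsf m_{\lambda_0}(\cdot,\ell)=0$, and a smooth $g$ with $\int g\ell\,\mathrm d\mu\ne0$. Let $x_\nu(\lambda)$ solve
$$\mathsf m^\nu_\lambda(x_\nu(\lambda),y)=\int gy\,\mathrm d\mu_\nu\quad\text{for all }y.$$
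This solution is holomorphic on the disc.

The norms $\|x_\nu(\lambda)\|$ are uniformly bounded on the boundary. Otherwise we could normalize them to one, and (A.4)–(A.5) would give a nonzero null vector of $\mathsf m$ at a boundary point. By the maximum principle, $\|x_\nu(\lambda_0)\|$ is bounded too.

Now (A.4)–(A.5) give $x$ with $\mathsf m_{\lambda_0}(x,y)=\int gy\,\mathrm d\mu$ for all smooth $y$, and hence for all $y$ in the domain. Taking $y=\ell$ gives a contradiction.

*Step 4: proof of (i).* Suppose $\mathsf m^{\mu,A}$ has an eigenvalue with positive real part. By Step 3 in case (I), any sequence of formations of radius $R$ whose discrepancy from $p$ tends to zero is eventually unstable. This gives the required $\eta$. In both parts of the theorem, it therefore suffices to find such an eigenvalue.

For uniform $\mu$, the form is diagonal in the Fourier basis. The function $e^{2\mathrm i\phi}$ is a null vector at the roots of (A.1) with $m=2$, the averages being taken over $a\in[-A,A]$. For $R>R_*$ we have $\Gamma_\infty(A)<0$, so one root has positive real part.

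*Step 5: proof of (ii).* Fix an integer $m\ge2$, and put $f=e^{\mathrm im\phi}$. This is a null vector of $\mathsf m^{\mu,0}_{\mathrm im}$.

Let $A_\nu\to0$. By Step 3 in case (II), there are eigenvalues $\lambda_\nu\to\mathrm im$ of $\mathsf m^\nu$. Choose left null vectors $\ell_\nu$ of norm one. By (A.4) and Step 2, a subsequence converges in $L^2$, and in the sense of (A.6), to a nonzero left null vector $\ell$ of $\mathsf m^{\mu,0}_{\mathrm im}$.

Then $p^2((\mathrm im+\kappa)\ell-\ell')$ is a multiple of $e^{-\mathrm im\phi}$. The multiple is nonzero because $\kappa>0$. After multiplying $\ell$ and all $\ell_\nu$ by one constant, we have
$$p^2\big((\mathrm im+\kappa)\ell-\ell'\big)=e^{-\mathrm im\phi}.\tag{A.7}$$

We now expand the identity $\mathsf m^\nu_{\lambda_\nu}(f,\ell_\nu)=0$. Direct calculation gives
$$E_\lambda f=2e^{\mathrm im(\phi+a)}\Big[(\lambda-\mathrm im)\cos ma-\frac{\mathrm im(m^2-1)}3a^2+O(a^4)\Big].$$
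From (A.6), (A.7) and $\partial\ell_\nu=\tan a\,E_0\ell_\nu$, we obtain the weak limits
$$E_{\lambda_\nu+\kappa}\ell_\nu\rightharpoonup2e^{-\mathrm im\phi}/p^2,\qquad A_\nu^{-2}\,\partial f\,\partial\ell_\nu\rightharpoonup4s^2f'\ell'.$$
Integrate against $\frac18p(\phi)p(\psi)\,\mathrm ds\,\mathrm d\phi$ and divide by $2\pi$. The result is
$$(\lambda_\nu-\mathrm im)(1+o(1))=\frac{(m^2-1)A_\nu^2}{3}\Big(\frac{\mathrm im}3+I_m+o(1)\Big),\qquad I_m=\frac1{2\pi}\int p^2f'\ell'\,\mathrm d\phi.\tag{A.8}$$

It remains to choose $m$ with $\operatorname{Re}I_m>0$. Write $\ell=e^{-\mathrm im\phi}h$, $u=p^2$ and $\sigma=\kappa+2\mathrm im$. Then (A.7) reads $\sigma h-h'=1/u$. Consequently
$$f'\ell'=m^2h+\mathrm imh'=\frac{m^2}{\sigma u}+\Big(\frac{m^2}\sigma+\mathrm im\Big)h'.$$
Differentiate the equation for $h$, multiply by $u$ and integrate. Since $\int u(1/u)'\,\mathrm d\phi=0$, we get $\sigma\int uh'\,\mathrm d\phi=-\int u'h'\,\mathrm d\phi$. Therefore
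$$I_m=\frac{m^2}\sigma-\frac1{2\pi}\Big(\frac{m^2}{\sigma^2}+\frac{\mathrm im}\sigma\Big)\int u'h'\,\mathrm d\phi.$$
The factor in parentheses is bounded in $m$. The $l$-th Fourier coefficient of $h'$ is that of $(1/u)'\in L^2$ divided by $\sigma-\mathrm il$, and $|\sigma-\mathrm il|\ge\kappa$. By dominated convergence, $h'\to0$ in $L^2$ as $m\to\infty$. Hence
$$\operatorname{Re}I_m=\frac{\kappa m^2}{\kappa^2+4m^2}+o(1)\longrightarrow\frac\kappa4>0.$$

Fix $m$ with $\operatorname{Re}I_m>0$. By (A.8), every sequence $A_\nu\to0$ has a subsequence with $\operatorname{Re}\lambda_\nu>0$. So $\mathsf m^{\mu,A}$ has an eigenvalue with positive real part for all sufficiently small $A$, that is, for all sufficiently large $R$. $\square$

### A.5 Proof of Lemma 8

Write $c=c_{ij}$ and $w=w_{ij}$. Let $n$ be the number of nodes before merging, and let $M'$ be the matrix of $\mathcal F'$.

*Bounded roots.* In (3), substitute $x_i=x_j+\xi/c$ and $y_i=y_j+\xi'/c$. This multiplies the determinant by $c^{-2}$. The new form converges, locally uniformly in $\lambda$, to
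$$y^\top M'(\lambda)x+w\,(\xi+2\lambda x_j)\big(\xi'+2(\lambda+\kappa)y_j\big).$$
Its determinant is $w\det M'(\lambda)$, as one sees by taking the two factors in the last term as new variables. By Hurwitz's theorem, $2n-2$ roots of $\det M$ converge to the roots of $\det M'$. The roots $0,-\kappa,\pm\mathrm i$ do not move, by (5).

*Large roots.* Put $\lambda=c\Lambda$. By (4), $c^{-2}M(c\Lambda)$ converges to a block diagonal matrix. It has entries $2N_l\Lambda^2$ for $l\ne i,j$, and the block
$$\begin{bmatrix}2N_i\Lambda^2+w(1+2\Lambda)&-w\\-w&2N_j\Lambda^2+w(1-2\Lambda)\end{bmatrix}.$$
The determinant of this block is
$$2\Lambda^2\big[2N_iN_j\Lambda^2+2w(N_j-N_i)\Lambda+w(N_i+N_j-2w)\big].$$
So the two remaining roots of $\det M$ are $c(\Lambda_\pm+o(1))$, where $\Lambda_\pm$ are the roots of the bracket. Its leading and constant coefficients are positive. Hence both roots have negative real part if $N_j>N_i$, and positive real part if $N_j<N_i$. Both statements follow. $\square$

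### A.6 Proof of Theorem 9

Put $L=\lfloor\pi/A\rfloor-1\ge1$ and $\gamma=(\pi-LA)/2$. Since $\pi/A$ is not an integer, $A/2<\gamma<A$. All gaps and displacements below are half-distances.

*Step 1: a stable weighted ring.* Place nodes $Q_0,Q_1,\dots,Q_{L+1}$ in this order along the direction of motion. Join consecutive nodes as follows, where $W\ge2$ is an integer.

| Edge | Gap | Weight |
|---|---|---|
| $Q_0Q_1$ | $\gamma$ | $W$ |
| $Q_lQ_{l+1}$, $1\le l<L$ | $A$ | $W^{l+1}$ |
| $Q_LQ_{L+1}$ | $A$ | $1$ |
| $Q_{L+1}Q_0$ | $\gamma$ | $1$ |

The gaps add up to $\pi$, so the ring closes.

Divide each row of $M$ by the degree of its node, and let $W\to\infty$. The rows of $Q_0,\dots,Q_{L-1}$ retain only the forward edge. The row of $Q_L$ retains only the backward edge, and the row of $Q_{L+1}$ is unchanged. After reordering, the limit is block triangular, with the following diagonal blocks.

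- The block of $\{Q_{L-1},Q_L\}$ is the matrix of a two-agent formation. By (5), its determinant is $4\lambda(\lambda+\kappa)(\lambda^2+1)$.
- Each $Q_l$ with $l\le L-2$ contributes $F(\cot\gamma)$ or $F(\cot A)$.
- The node $Q_{L+1}$ contributes $\frac12\big(F(\cot\gamma)+F(-\cot A)\big)$.

Since $\cot\gamma>\cot A>0$, all these quadratics have positive coefficients, so their roots have negative real part. The normalized determinant has fixed degree and leading coefficient, so its roots converge. In view of (5), the ring is strictly stable for large $W$. Fix such a $W$.

*Step 2: the target graph.* Regard $Q_l$, for $1\le l\le L$, as a clump of $W^l$ agents numbered from the front. The clumps $Q_0$ and $Q_{L+1}$ are single agents. Define a graph $\mathcal G$ in which each clump is a clique, the first agent of each clump is joined to every agent of the next clump, and there are no other edges. Merging each clump into one node gives the weighted ring of Step 1.

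Let $1\le l\le L$ and $S=W^l$. In $\mathcal G$, every agent of $Q_l$ other than the first has degree $S$. For $1\le t<S$, the node obtained by merging the first $t$ agents of $Q_l$ has degree
$$t(S-t+1)+|Q_{l+1}|=S+(t-1)(S-t)+|Q_{l+1}|>S.\tag{A.9}$$
These degrees do not depend on whether other agents are merged.

*Step 3: splitting the clumps.* Treat $Q_1,\dots,Q_L$ in turn. In $Q_l$, for $t=S-1,\dots,1$, detach agent $t+1$ and place it slightly behind the node formed by the first $t$ agents. Choose each displacement smaller than the previous one. By (A.9) and Lemma 8(i), strict stability is preserved if the displacement is small enough.

Let $g_l$ be the last displacement, that of the second agent. In this last split, also move the nodes $Q_{l+1},\dots,Q_{L+1}$ backward by $g_l/2$. Lemma 8 allows this, because all angles converge as $g_l\to0$. When $Q_{l+1}$ is split afterwards, keep all its displacements below $g_l/2$.

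After finitely many steps, all agents are at distinct points, and the formation is strictly stable for the graph $\mathcal G$.

*Step 4: $\mathcal G$ is the sensing graph.* Let $1\le l\le L$. The gap from the first agent of $Q_l$ to any agent of $Q_{l+1}$ lies in $(A-g_l,\,A-g_l/2]$, so these agents are neighbors. Every other agent of $Q_l$ is at least $g_l$ further back, so it senses no agent of $Q_{l+1}$.

The remaining relations held with strict inequalities before splitting. The gaps inside a clump were zero, the two gaps next to $Q_0$ were $\gamma<A$, and nonconsecutive nodes were at least $2\gamma>A$ apart. These relations persist when all displacements are small.

Thus the sensing graph is $\mathcal G$, and no pair is exactly at distance $d$. All gaps between consecutive agents are below $A$, so the formation is closed. $\square$
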